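# Inverse Reinforcement Learning from a Gradient-based Learner with Hidden Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The updates of a policy-gradient learner reveal her reward, provided that the observer knows the coordinates in which the gradient is taken. We ask whether this knowledge is needed, and show that for Boltzmann policies in finite MDPs it generically is not. Every pair of updates satisfies a linear equation in the reward from which the policy features cancel. With $q$ reward features and $d$ hidden, generic policy features, $m$ consecutive updates determine the reward, up to scale and shaping, if and only if $\sum_{j=1}^d\max(m-j,0)\ge q-1$. For rich features this means about $\sqrt{2q}$ updates, whatever the size of the MDP. When the learning rates are also hidden, we find the threshold to within one update. We also treat fixed, non-generic features, and give an error bound for an algorithm that uses only trajectories.

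## 1 Introduction

Inverse Reinforcement Learning (IRL) [11] seeks the reward behind an observed behavior. In the Learning from a Learner setting of Jacq et al. [8], this behavior comes from an agent who is still training. Ramponi, Drappo and Restelli [13] model the agent as a policy-gradient learner. Their algorithm, LOGEL, estimates her parameters by behavioral cloning and regresses the parameter increments on the Jacobians of the feature expectations.

However, cloning recovers policies, whereas a gradient depends on coordinates. An invertible linear change of the policy features preserves the policy class and changes the direction of learning. For example, a learner may play a penalized action more and more often because, in her representation, it resembles a rewarded one. An observer with a different representation then concludes that she likes it. When the learner is a person or someone else's software, there is little reason to know her features. *Can the observer separate what the learner wants from how she represents her policy?*

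In this paper we answer this question for Boltzmann learners and count the updates that are required. The method rests on a reciprocity relation: update $u$, applied at policy $t$, has the same first-order effect on the return as update $t$ applied at policy $u$, up to the learning rates. The main work is to prove that these equations have the largest possible rank in every MDP, although the observer does not choose the policies and they all come from one run.

Section 3 introduces the setting. Section 4 gives the exact threshold for known learning rates. Section 5 removes the knowledge of the learning rates and, separately, that of the policies. The proofs of the theorems are in Appendix A.

## 2 Preliminaries

We consider a finite **Markov Decision Process** with states $\mathcal S$, actions $\mathcal A$, initial distribution $\mu$ and discount $\gamma\in[0,1)$. The discounted occupancy of a policy $\pi$ is $\nu^\pi(s)=\sum_h\gamma^h\Pr(S_h=s)$. We assume that every state is reachable, that is, $\nu^\pi>0$ when $\pi>0$.

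The **reward** is $R_\omega=\omega^T\phi$ with $\omega\in\mathbb R^q$ and $q\ge2$. We write $J(\pi,\omega)=\omega^T\psi(\pi)$ for the expected discounted return and $A^\pi_\omega$ for the advantage function. Rewards with constant return, such as shaping terms [10], do not affect the gradient. We factor them out, so that $J(\cdot,\omega)$ is nonconstant for every $\omega\neq0$.

Fix a deterministic reference policy $\pi^0$. Let $\mathcal I=\{(s,a):a\ne\pi^0(s)\}$ and $D=|\mathcal I|$. The **logits** of a positive policy are the vector $x\in\mathbb R^D$ with entries $\log\pi(a|s)-\log\pi(\pi^0(s)|s)$. Let $\Psi(\pi)\in\mathbb R^{D\times q}$ be the Jacobian of $\psi$ in the logits. By the policy gradient theorem [19],
$$(\Psi(\pi)\omega)_{s,a}=\nu^\pi(s)\,\pi(a|s)\,A^\pi_\omega(s,a).\tag{1}$$
Define $F\in\mathbb R^{D\times q}$ by $(F\omega)_{s,a}=A^{\pi^0}_\omega(s,a)$. If all advantages of one policy vanish, the return is constant. Hence $F$ and $\Psi(\pi)$ have rank $q$.

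We call $\omega$ **regular** if, for some $\pi^0$, there is a set $Q\subseteq\mathcal I$ indexing $q$ independent rows of $F$ such that $(F\omega)_i\ne0$ for all $i\in Q$. Every $\omega$ outside a union of $q$ hyperplanes is regular. So is every $\omega$ with a unique optimal action in each state, by taking $\pi^0$ optimal.

## 3 Inverse Reinforcement Learning from learners with hidden features

There are two agents.

- The *learner* has features $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ and an offset $b$, possibly zero. She plays $\pi_\theta(a|s)\propto\exp(b(s,a)+\theta^T\varphi(s,a))$ and updates $\theta_{t+1}=\theta_t+\alpha_t\nabla_\theta J(\pi_{\theta_t},\omega^L)$, with $\alpha_t>0$.
- The *observer* sees the policies $\pi_1,\dots,\pi_{m+1}$. She knows neither $\varphi$, nor $b$, nor $d$, nor the parameters. Until Section 5.2 she can evaluate $\Psi_t=\Psi(\pi_t)$.

Let $\Phi\in\mathbb R^{D\times d}$ have rows $\varphi(s,a)-\varphi(s,\pi^0(s))$. The observed logit increments are
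$$\Delta_t=x_{t+1}-x_t=\alpha_tK\Psi_t\omega^L,\qquad K=\Phi\Phi^T.\tag{2}$$
We say that $\omega$ **explains** the run if some learner of this form, with reward weights $\omega$ and any dimension, features and offset, produces the same policies.

**Remark 3.1.** One update never suffices. Any $\omega$ with $\Delta_1^T\Psi_1\omega>0$ explains it, with $K$ proportional to $\Delta_1\Delta_1^T$. The observer must exploit the fact that $K$ is the same at every step. From now on $m\ge2$.

## 4 Learning from a learner with known learning rates

In this section the rates are known up to a common factor, as happens when they are constant, and explanations must use these rates.

### 4.1 Reciprocity

Define the observable vectors $c_{tu}=\Psi_t^T\Delta_u\in\mathbb R^q$. They are directional derivatives of $\psi$ and do not depend on $\pi^0$.

**Lemma 4.1.** *If $\omega$ explains the run with rates $\alpha_t$, then*
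$$(\alpha_tc_{tu}-\alpha_uc_{ut})^T\omega=0\qquad(1\le t<u\le m).\tag{3}$$
*Moreover, $c_{11}^T\omega>0$ if $\Delta_1\neq0$.*

Indeed, in the parameters of the explaining learner, $\alpha_tc_{tu}^T\omega=\langle\theta_{t+1}-\theta_t,\theta_{u+1}-\theta_u\rangle$. We write (3) as $C\omega=0$, where $C$ has $\binom m2$ rows.

### 4.2 Generic features

Let
$$e(m,d)=\sum_{j=1}^d\max(m-j,0).$$
This equals $\binom m2$ for $m\le d+1$, and $md-\binom{d+1}2$ for $m\ge d$.

**Theorem 4.1.** *Fix any MDP and reward features, a regular $\omega^L$, a dimension $d\ge1$, an offset and positive learning rates. For Lebesgue-almost every $(\varphi,\theta_1)$,*
$$\operatorname{rank}C=\min\{q-1,\ e(m,d)\},$$
*and the following hold.*

1. *If $e(m,d)\ge q-1$, the weights that explain the run are exactly the positive multiples of $\omega^L$.*
2. *If $e(m,d)<q-1$, every $\omega$ close enough to $\omega^L$ in the $(q-e(m,d))$-dimensional space $\ker C$ explains the run. It does so with features $M\varphi$ for an invertible matrix $M$.*

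For $d\ge\sqrt{2q}$, the necessary and sufficient number of updates is therefore
$$m=\left\lceil\frac{1+\sqrt{8q-7}}2\right\rceil.$$
This number does not grow with $d$ or $D$. By part 2, no method can use fewer updates, even if it is told the learner's policy class.

**Remark 4.1.** If the learner starts from $\theta_1=0$, the theorem holds for almost every $\varphi$ once the first update is discarded (see the cases after Lemma A.1).

**Remark 4.2.** Counting equations does not prove the theorem. Consider a one-step problem with Gaussian action $a\sim\mathcal N(\Phi\theta,I)$ and reward $\omega^Ta$. Reciprocity still holds, but all updates are parallel and every equation in (3) is trivial.

### 4.3 Fixed features

Some natural features, such as the tabular ones, need not be generic. Suppose that each state has a unique optimal action, and take $\pi^0$ optimal. Call the learner **decoupled** if $\mathcal I$ splits into two nonempty parts such that $K$ is block diagonal and $J(\cdot,\omega^L)$ is a sum of two functions, each depending on the logits of one part. Such an agent consists of two learners that never interact.

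**Theorem 4.2.** *In this setting, let $\mu>0$ and let $\Phi$ be any matrix of rank $D$. If the learner is not decoupled and $m\ge2(q-1)$, then for almost every $\theta_1$ we have $\operatorname{rank}C=q-1$, and only the positive multiples of $\omega^L$ explain the run.*

Section 7 shows that decoupling can prevent identification altogether, and that some learners covered by this theorem need at least $q$ updates.

## 5 Learning with less information

### 5.1 Unknown learning rates

We now let an explanation choose its own positive rates. Locally, this costs exactly one update and one policy dimension.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, the following hold for almost every $(\varphi,\theta_1)$.*

1. *If $e(m-1,d-1)<q-1$, a continuum of pairwise non-proportional weights explains the run.*
2. *If $e(m-1,d-1)\ge q-1$, every explanation whose weights and rates are close enough to the true ones has weights proportional to $\omega^L$ and rates proportional to $(\alpha_t)$.*

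*In case 2, suppose also that $\mu>0$. Then, for almost every $\omega^L$ and almost every $(\varphi,\theta_1)$, the only weights that explain $m+1$ updates, with any rates, are the positive multiples of $\omega^L$.*

### 5.2 Learning from trajectories

We return to known rates. The observer now has no model of the MDP, only a dataset $\mathcal D_t$ of $n$ independent trajectories of length $T$ from each $\pi_t$. Put
$$\ell_u=\log\frac{\pi_{u+1}}{\pi_u},\qquad \ell_{tu}(s,a)=\ell_u(s,a)-\sum_{a'}\pi_t(a'|s)\ell_u(s,a').$$
The function $\ell_{tu}$ is the derivative of $\log\pi$ at $\pi_t$ in direction $\Delta_u$. The likelihood-ratio formula [4] therefore gives
$$c_{tu}=\mathbb E_{\pi_t}\Big[\sum_{h\ge0}\gamma^h\phi(S_h,A_h)\sum_{l\le h}\ell_{tu}(S_l,A_l)\Big].\tag{4}$$
Only action probabilities appear, so the observer may clone the policies in any parametrization.

**Algorithm 1** (reciprocity estimator)

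1. Estimate $\widehat\pi_1,\dots,\widehat\pi_{m+1}$ by behavioral cloning.
2. Compute $\widehat c_{tu}$ from (4), using the cloned policies, truncating to $h<T$ and averaging over $\mathcal D_t$. Form $\widehat C$ as in (3).
3. Return a unit vector $\widehat\omega$ minimizing $\|\widehat C\omega\|_2$, signed so that $\widehat c_{11}^{\,T}\widehat\omega\ge0$.

### 5.3 Theoretical analysis

**Theorem 5.2.** *Scale the rates in (3) so that $\alpha_t\le1$, and suppose that the $(q-1)$-th largest singular value $\sigma$ of $C$ is positive. Let $\|\phi\|_2\le M_R$ and $|\ell_u|\le L$. With probability at least $1-\delta$, if all cloned policies satisfy $|\log\widehat\pi_t-\log\pi_t|\le\varepsilon\le1$, then*
$$\sin\angle(\widehat\omega,\omega^L)\le\frac{6mM_R}{\sigma(1-\gamma)^2}\left[(2+L)\varepsilon+L(T+1)\gamma^T+L\,\frac{1+\sqrt{2\log(m^2/\delta)}}{\sqrt n}\right].$$

Theorems 4.1 and 4.2 supply the hypothesis $\sigma>0$. For a fixed run, cloning by first-visit action frequencies and taking $T$ to be a large enough multiple of $\log n$ gives error $O_P(n^{-1/2})$.

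## 6 Related Works

The closest work is [13], whose learner we adopt. Its guarantees assume that the observer uses the learner's coordinates, and they take the relevant rank condition as a hypothesis. Jacq et al. [8] assume soft policy improvements, and Krishnamurthy and Yin [9] observe noisy gradients directly. Guo et al. [7] obtain optimal rates for known bandit algorithms. More recently, Abdel Sadek et al. [1] study no-regret and Boltzmann-rational learners, and Petriconi et al. [12] recover the internal gap estimates of randomized bandit learners. To our knowledge, no earlier result identifies the reward of a gradient learner whose features are unknown.

For fixed experts, identifiability has been obtained from entropy regularization together with several environments or discount factors [6, 14]. Armstrong and Mindermann [2] show that reward and planner cannot be separated in general. Shoji et al. [17] show that a broad class of improving learning rules are gradient methods for a suitable varying metric, which is the phenomenon behind Remark 3.1.

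Several of our tools are classical. The symmetry behind (3), and its converse, are known from multiple-secant quasi-Newton methods [15], where the objective is given and the matrix is sought. The cycle identity in Appendix A.3 is Kolmogorov's reversibility criterion. Sontag [18] bounds the number of generic experiments that identify an analytic system. Our observer cannot choose experiments, and we overcome this with the theorem of Ax [3].

## 7 Examples

We give exact examples in place of simulations. Take $\gamma=0$, uniform $\mu$, and two actions with rewards $0$ and $\omega_s$ in state $s$. Then $q=D=|\mathcal S|$ and every $\Psi_t$ is diagonal.

**A misleading learner.** Take two states, a uniform initial policy, $\alpha=8\log2$, and
$$\omega^L=(-1,1),\qquad K=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$
Then
$$\Psi_1=\tfrac18I,\quad\Delta_1=\tfrac\alpha8(1,3),\qquad\Psi_2=\tfrac1{81}\operatorname{diag}(9,4),\quad\Delta_2=\tfrac\alpha{81}(-1,2).$$
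LOGEL, run in logit coordinates with exact data and the true rate, returns a positive first weight. It thus prefers the wrong action in state 1. In contrast, $c_{12}-c_{21}=-\frac{10\alpha}{648}(1,1)$, so Lemma 4.1 recovers the direction $(-1,1)$.

**Exceptional features.** Let $\omega^L$ have no zero entry, let $\Phi$ be square and invertible, and put $\rho_s=\omega_s/\omega^L_s$. Let $G_s\in\mathbb R^m$ list the $s$-th coordinates of the gradients $\Psi_t\omega^L$. System (3) becomes
$$\sum_{s<s'}(\rho_s-\rho_{s'})K_{ss'}\,(G_sG_{s'}^T-G_{s'}G_s^T)=0.$$
If $K$ is diagonal, the learner is decoupled. Every $\omega$ with $\rho>0$ then explains the entire run, with kernel $K\operatorname{diag}(\rho)^{-1}$.

If instead the nonzero off-diagonal entries of $K$ are exactly those of its first row and column, the learner is not decoupled. But every term then contains $G_1$, so $\operatorname{rank}C\le m-1$. For almost every $\theta_1$ the first $q$ gradients are independent (Lemma A.1), and Lemma A.3 shows that at least $q$ updates are needed.

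## 8 Conclusions

The reward of a gradient learner can generically be recovered without knowing her features, and with known rates a linear system does so from the fewest possible updates. The results concern exact gradients, finite MDPs and logits that are affine in the parameters. We give no quantitative lower bound on $\sigma$, which can be small when the policies barely move. For unknown rates, the gap of one update and the design of an efficient algorithm remain open.

## Broader impact

An observer who assumes the wrong representation may attribute to a learner preferences that she does not have. Conversely, keeping a representation secret does not in itself protect the training objective when successive policies can be queried.

## References

[1] K. Abdel Sadek, M. Bedaywi, R. Gould, S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

[2] S. Armstrong, S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*, 2018.

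[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[4] J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 15:319–350, 2001.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] H. Cao, S. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

[7] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

[8] A. Jacq, M. Geist, A. Paiva, O. Pietquin. Learning from a learner. *ICML*, 2019.

[9] V. Krishnamurthy, G. Yin. Langevin dynamics for adaptive inverse reinforcement learning of stochastic gradient algorithms. *JMLR*, 22, 2021.

[10] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

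[11] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

[12] M. Petriconi, N. Menet, C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

[13] G. Ramponi, G. Drappo, M. Restelli. Inverse reinforcement learning from a gradient-based learner. arXiv:2007.07812, 2020.

[14] P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.

[15] R. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

[16] I. Shafarevich. *Basic Algebraic Geometry 1*. Springer, 3rd edition, 2013.

[17] L. Shoji, K. Suzuki, L. Kozachkov. Is all learning (natural) gradient descent? arXiv:2409.16422, 2024.

[18] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

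[19] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.

## A Proofs and derivations

We write $g(\pi)=\Psi(\pi)\omega^L$, $r=F\omega^L$, and $X=e^x$ entrywise. The symbol $\circ$ denotes the entrywise product. By (1), $\Psi$ is a rational function of $X$ without poles at positive policies, and $g\to0$ as $X\to0$. When $\omega^L$ is regular, $\pi^0$ and $Q$ are those in the definition.

### A.1 Preliminaries

We first show that the policies of one run can be treated as free variables. We then show that free policies produce, in a limit, arbitrary positive row scalings of $F$.

**Theorem A.1** (Ax [3, Theorem 3]). *Let $y_1,\dots,y_k$ be real-analytic functions of $\xi\in\mathbb R^N$, no nontrivial $\mathbb Q$-linear combination of which is constant. Let $\rho$ be the maximal rank of their Jacobian. Then $\mathbb R(y,e^y)$ has transcendence degree at least $k+\rho$ over $\mathbb R$.*

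We use the consequence
$$\operatorname{trdeg}\mathbb R(\xi,y,e^y)\ge k+N.\tag{5}$$
To obtain it, append to $y$ some $N-\rho$ coordinates of $\xi$ that raise the Jacobian rank to $N$. The hypothesis persists, because a constant combination has zero differential and so cannot involve the new coordinates. The theorem gives degree at least $k+(N-\rho)+N$. Deleting the $N-\rho$ new exponentials proves (5).

**Lemma A.1.** *Let $x_1$ and $\Phi$ be polynomial functions of $\xi\in\mathbb R^N$, and generate the run by (2). Suppose that, for every nonzero $c\in\mathbb R^D$,*

*(a) $c^Tx_1$ is nonconstant;*

*(b) $c^TKg(\pi)$ is not identically zero in $(\xi,\pi)$.*

*Then every nonzero rational function of free variables $(\xi,X_1,\dots,X_m)$ is defined and nonzero along the run, for almost every $\xi$.*

*Proof.* We show by induction on $t$ that the $N+tD$ coordinates of $\xi,X_1,\dots,X_t$ are algebraically independent functions of $\xi$. The case $t=0$ is trivial. Assume the claim for $t-1$, and suppose that
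$$c_0^Tx_1+\sum_{u<t}\alpha_u\,c_u^TKg(\pi_u)=\text{const}.$$
By the induction hypothesis, this is an identity in the free variables $\xi,X_1,\dots,X_{t-1}$. Sending all $X_u$ to zero shows, by (a), that $c_0$ and the constant vanish. Sending all but one to zero then gives $c_u=0$, by (b).

Thus the coordinates of $x_1,\Delta_1,\dots,\Delta_{t-1}$ are linearly independent modulo constants, and so are those of $y=(x_1,\dots,x_t)$. By (2), $\mathbb R(\xi,y,e^y)=\mathbb R(\xi,X_1,\dots,X_t)$. By (5), this field has transcendence degree at least $N+tD$, which completes the induction.

Along the run, the numerator and denominator of the given function are therefore nonzero analytic functions of $\xi$. Their zero sets are null. ∎

We apply the lemma in three cases. Note that $c^T\Phi\Phi^Tv$ is a nonconstant polynomial in $\Phi$ whenever $c,v\ne0$.

- For Theorems 4.1 and 5.1, take $\xi=(\Phi,\theta_1)$. Here $x_1$ is a constant plus $\Phi\theta_1$, and $g\neq0$.
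- For Remark 4.1, take $\xi=\Phi$ and start from $x_2=x_1+\alpha_1Kg(\pi_1)$, where $\pi_1$ is fixed.
- For Theorem 4.2, take $\xi=\theta_1$. Condition (a) holds since $\Phi$ has rank $D$. Condition (b) holds since $K$ is invertible and the values of $g$ span $\mathbb R^D$, by the next lemma and because $r$ has no zero entry.

**Lemma A.2.** *There are invertible diagonal matrices $E_\epsilon$ such that, for every $z\in\mathbb R^D_{>0}$, some positive policies $\pi^\epsilon$ satisfy*
$$E_\epsilon^{-1}\Psi(\pi^\epsilon)\to\operatorname{diag}(z)F\qquad(\epsilon\to0).$$
*If $\mu>0$, one can take $E_\epsilon=\epsilon I$.*

*Proof.* Let $\kappa(s)$ be the least number of deviations from $\pi^0$ on a feasible path from the support of $\mu$ to $s$. Put $\pi^\epsilon(a|s)=\epsilon w_{s,a}$ for $(s,a)\in\mathcal I$, with $w>0$.

The probability of at least $j$ deviations in $h$ steps is at most $\binom hj(\epsilon\|w\|_1)^j$, which is summable against $\gamma^h$. Expanding over paths thus gives
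$$\nu^{\pi^\epsilon}(s)=\epsilon^{\kappa(s)}\big(\bar\nu_s(w)+o(1)\big),\qquad\bar\nu_s(w)>0.$$
A path to $s$ with exactly $\kappa(s)$ deviations deviates only at states of smaller $\kappa$. So $\bar\nu_s$ depends only on the entries of $w$ at those states. We can therefore solve $\bar\nu_s(w)w_{s,a}=z_{s,a}$ in order of increasing $\kappa$.

Since $A^{\pi^\epsilon}_\omega\to A^{\pi^0}_\omega$, the claim follows from (1) with $E_\epsilon=\operatorname{diag}(\epsilon^{\kappa(s)+1})$. ∎

### A.2 Proofs and derivations of Section 4

For $\beta\in\mathbb R^m$, let $H(\omega,\beta)\in\mathbb R^{d\times m}$ have columns $\beta_t\Phi^T\Psi_t\omega$. Put $H=H(\omega^L,\mathbf1)$, $\Gamma=H^TH$, and
$$\mathcal E(\omega,\beta)=H(\omega,\beta)^TH-H^TH(\omega,\beta).$$
Equations (3) for the rates $\alpha_t\beta_t$ say exactly that $\mathcal E(\omega,\beta)=0$. The derivative of $\mathcal E$ at $(\omega^L,\mathbf1)$ is
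$$\mathcal L(\omega,\eta)=\mathcal E(\omega,\mathbf1)+[\operatorname{diag}\eta,\Gamma],$$
where the bracket is the commutator. Also $(C\omega)_{tu}=\alpha_t\alpha_u\mathcal L(\omega,0)_{tu}$.

Write $y\wedge v=yv^T-vy^T$. For subspaces, $U'\wedge U$ denotes the span of these products. A basis extending one of $U$ shows that $\dim(\mathbb R^m\wedge U)=e(m,\dim U)$. Both $\mathcal E$ and $\mathcal L$ take values in $\mathbb R^m\wedge\operatorname{rowspace}(H)$, which has dimension at most $e(m,d)$.

The next lemma is a local form of the secant condition of [15].

**Lemma A.3.** *Suppose that $H$ has rank $\min\{d,m\}$. If $\mathcal E(\omega,\beta)=0$ and $(\omega,\beta)$ is close enough to $(\omega^L,\mathbf1)$, then $\omega$ explains the run with rates $\alpha_t\beta_t$ and features $M\varphi$, for an invertible $M$.*

*Proof.* Let $Z=H(\omega,\beta)-H$, so that $Z^TH=H^TZ$. We have $\ker H\subseteq\ker Z$. This is trivial if $H$ has rank $m$. If it has rank $d$, then $Hc=0$ gives $H^TZc=0$, and $H^T$ is injective.

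Hence $ZH^+H=Z$, where $H^+$ is the pseudoinverse, and the symmetric matrix
$$\Sigma=ZH^++(ZH^+)^T-(H^+)^TH^TZH^+$$
satisfies $\Sigma H=Z$. For small $Z$ we may define $M=(I+\Sigma)^{-1/2}$.

The parameters $M^{-1}\theta_t$ with features $M\varphi$ give the observed policies. If $h_t$ is column $t$ of $H$, the gradient step of this new learner is
$$\alpha_t\beta_tM\Phi^T\Psi_t\omega=\alpha_tM(I+\Sigma)h_t=M^{-1}(\theta_{t+1}-\theta_t).\qquad∎$$

**Lemma A.4.** *Let $\omega^L$ be regular, and regard $\Phi,\pi_1,\dots,\pi_m$ as free variables. No entry of $\Gamma$ vanishes identically, and the maximal rank of $H$ is at least $\min\{d,m,q\}$. The maximal ranks of $\mathcal L(\cdot,0)$ and of $\mathcal L$ equal*
$$\min\{q-1+\tau,\ e(m,d)\},\tag{6}$$
*with $\tau=0$ and $\tau=m-1$ respectively.*

*Proof.* The upper bounds follow from the dimension of the target space and from $\mathcal L(\omega^L,0)=\mathcal L(0,\mathbf1)=0$.

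All entries and minors in question are polynomials in the matrices $\Phi^T\Psi_t$. Suppose that one of them vanishes for all $\Phi$ and all policies. Replace $\Phi$ by $E_\epsilon^{-1}\Phi$ and apply Lemma A.2. The polynomial then vanishes at $\Psi_t=\operatorname{diag}(z_t)F$ for all positive $z_t$, hence for all real $z_t$. So it suffices to attain the ranks with matrices of this form.

For such matrices, let $G$ have columns $\Psi_t\omega^L=z_t\circ r$. Its rows indexed by $Q$ are arbitrary, and $H=\Phi^TG$. This proves the claims on $\Gamma$ and $H$.

Let $k=\min\{d,m-1,q\}$. Then $e(m,k)\ge(m-1)+(k-1)$. Replacing $d$ by $k$ does not change (6): either $e(m,k)=e(m,d)$, or $k=q$ and both minima equal $q-1+\tau$. Put
$$p=\min\{q,\ e(m,k)-\tau+1\}.$$
Then $k\le p\le q$, and we must attain rank $p-1+\tau$.

*Step 1: the directions due to the rates.* Let $f_j=(t^{j-1})_{t\le m}\in\mathbb R^m$ for $j\le k$. Let $U$ be their span and $\Gamma_0=\sum_jf_jf_j^T$. Then
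$$[\operatorname{diag}\eta,\Gamma_0]=\sum_j(\eta\circ f_j)\wedge f_j.$$
Suppose that this matrix lies in $U\wedge U$. Projecting its columns onto $U^\perp$ gives $\eta\circ U\subseteq U$. In particular, $\eta=\eta\circ f_1$ lists the values of a polynomial of degree less than $k$. If this degree were positive, multiplying by a suitable $f_j$ would put a polynomial of degree exactly $k$ in $U$. This is impossible because $k<m$. So $\eta$ is constant.

Let $\mathcal T$ be the space of these commutators if $\tau=m-1$, and let $\mathcal T=0$ if $\tau=0$. In both cases $\mathcal T\subseteq\mathbb R^m\wedge U$ has dimension $\tau$ and meets $U\wedge U$ trivially.

*Step 2: products with a single relation.* We construct $p$ pairs $(y_i,v_i)$ of vectors in $\mathbb R^m$ such that:

- each $v_i$ is one of $f_1,\dots,f_k$, and each $f_j$ occurs;
- $\sum_iy_i\wedge v_i=0$;
- the span $\mathcal W$ of the products $y_i\wedge v_i$ has dimension one less than the number of pairs, and $\mathcal W\cap\mathcal T=0$.

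By Step 1, the $k$ pairs $(f_2+\dots+f_k,f_1),(f_1,f_2),\dots,(f_1,f_k)$ have these properties. While there are fewer than $p$ pairs, $\dim(\mathcal W+\mathcal T)\le p-2+\tau<e(m,k)$. So some $y\wedge f_j$ lies outside $\mathcal W+\mathcal T$. Replace a pair $(y',f_j)$ by the two pairs $(y,f_j)$ and $(y'-y,f_j)$. This adds $y\wedge f_j$ to the span and preserves the three properties.

*Step 3: realization by features.* For each $j$, choose one pair with $v_i=f_j$ and add $\lambda f_j$ to $y_i$. No product changes. Label the pairs by $p$ elements of $Q$. Let $G$ and $V$ be the $D\times m$ matrices with rows $y_i^T$ and $v_i^T$ at these labels, and zero elsewhere. Choose the $z_t$ so that $z_t\circ r$ is column $t$ of $G$.

The matrix $G^TV=\Gamma_1+\lambda\Gamma_0$ is symmetric by Step 2. It vanishes on $U^\perp$, and $\Gamma_1$ does not depend on $\lambda$. For large $\lambda$ it is therefore positive semidefinite with range $U$. Define
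$$K=V(G^TV)^+V^T.$$
This matrix is positive semidefinite of rank at most $k\le d$, so it equals $\Phi\Phi^T$ for some $\Phi$. Since the rows of $V$ lie in $U$, we have $KG=V$ and $\Gamma=G^TV$. Consequently
$$\mathcal L(\omega,\eta/\lambda)=\sum_i\frac{(F\omega)_i}{r_i}\,y_i\wedge v_i+[\operatorname{diag}\eta,\ \Gamma_0+\Gamma_1/\lambda].$$
The labelled rows of $F$ are independent, so the first term has image $\mathcal W$. This settles the case $\tau=0$. For $\tau=m-1$, the displayed map converges as $\lambda\to\infty$ to a map with image $\mathcal W\oplus\mathcal T$. Its rank is thus at least $p-1+\tau$ for large $\lambda$. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 to the nonzero entries and minors given by Lemma A.4. For almost every $(\varphi,\theta_1)$, the maximal ranks are attained along the run and $\Gamma$ has no zero entry. In particular $\Delta_1\ne0$, and the rank formula holds.

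In case 1, $\ker C=\mathbb R\omega^L$, and Lemma 4.1 excludes everything but the positive multiples. These do explain the run, after rescaling the features.

In case 2, $m-1\le e(m,d)<q-1$. Hence $H$ has rank $\min\{d,m\}$, and Lemma A.3 applies with $\beta=\mathbf1$. ∎

**Proof of Theorem 4.2.** Let $B_\omega(\pi,\pi')=(\Psi(\pi)\omega)^TKg(\pi')$. Suppose that $B_\omega$ is symmetric on all pairs of positive policies. Put $g'(\pi)=\Psi(\pi)\omega$ and $\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_i=(F\omega)_i/r_i$.

Along the policies of Lemma A.2, $g/\epsilon\to z\circ r$ and $g'/\epsilon\to\Lambda(z\circ r)$. The vectors $z\circ r$ span $\mathbb R^D$. Taking this limit in $\pi'$ gives $Kg'(\pi)=\Lambda Kg(\pi)$. Taking it also in $\pi$ gives $K\Lambda=\Lambda K$. Since $K$ is invertible, $g'=\Lambda g$.

Both $g$ and $g'$ are gradients in the logits. Equality of mixed partial derivatives, together with $K\Lambda=\Lambda K$, yields
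$$(\lambda_i-\lambda_j)\,\partial_i\partial_jJ(\cdot,\omega^L)\equiv0,\qquad(\lambda_i-\lambda_j)K_{ij}=0.$$
If $\Lambda$ were not scalar, a level set of $i\mapsto\lambda_i$ and its complement would decouple the learner. Hence $\omega\in\mathbb R\omega^L$.

The functionals $\omega\mapsto B_\omega(\pi,\pi')-B_\omega(\pi',\pi)$ therefore span a space of dimension $q-1$. Choose $q-1$ pairs of policies giving a basis, and place them at times $(1,2),(3,4),\dots$. For these free policies, $\mathcal L(\cdot,0)$ has rank $q-1$. Lemma A.1 transfers this to the run, and Lemma 4.1 fixes the sign. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1, parts 1 and 2.** As above, the conclusions of Lemma A.4 hold along almost every run. Note that $e(m,d)=m-1+e(m-1,d-1)$.

In case 1, $\mathcal L$ has rank $e(m,d)$, so $\mathcal E$ is a submersion into its target space at $(\omega^L,\mathbf1)$. Its zero set is locally a manifold with tangent space $\ker\mathcal L$, of dimension at least 3. Since $\Gamma$ has no zero entry, $\mathcal L(0,\eta)=0$ only for constant $\eta$. Some tangent vector therefore has a weight component outside $\mathbb R\omega^L$. This gives a curve of zeros along which the direction of $\omega$ varies. Finally, either $d=1$, or $m-2\le e(m-1,d-1)\le q-2$. In both cases $H$ has full rank, and Lemma A.3 applies.

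In case 2, $\ker\mathcal L$ is spanned by $(\omega^L,0)$ and $(0,\mathbf1)$. On the slice $\omega^T\omega^L=\|\omega^L\|_2^2$, $\beta_1=1$, the derivative of $\mathcal E$ is injective at $(\omega^L,\mathbf1)$, so this zero is isolated in the slice. By bilinearity, every nearby zero rescales to it. ∎

**Proof of Theorem 5.1, global statement.** Here $d\ge2$ and $m\ge3$. Fix $\pi^0$ and a set $Q$ indexing $q$ independent rows of $F$. For free variables $\zeta=(\omega^L,\Phi,X_1,\dots,X_m)$, let $W_m(\zeta)$ be the set of unit vectors $\omega$ such that
$$Kg(\pi_t)=\beta_tK'\Psi_t\omega\qquad(t\le m)\tag{7}$$
for some $\beta_t>0$ and some $K'=\Phi'\Phi'^T$. Every explanation of a run, once normalized, lies in this set.

We may assume $\operatorname{rank}K'\le d$. Indeed, let $P$ be the orthogonal projector onto the span of the vectors $\Phi'^T\Psi_t\omega$. The matrix $\Phi'$ maps this span injectively into the range of $K$, and $\Phi'P\Phi'^T$ still satisfies (7).

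*Step 1. Outside a proper algebraic set of $\zeta$, the set $W_m(\zeta)$ is finite and its members satisfy $(F\omega)_i\ne0$ for all $i\in Q$.*

We use the theorem on the dimension of fibers [16]. For a dominant morphism $\mathcal X\to\mathcal Y$ of irreducible complex varieties, every component of a fiber has dimension at least $\dim\mathcal X-\dim\mathcal Y$, with equality over a dense open set.

Work over $\mathbb C$, away from the poles of $\Psi$. Let $\mathcal X$ be the Zariski closure of the set of points $(\omega,\beta,X,Y)$ with $Y_t=\beta_t\Phi\Phi^T\Psi_t\omega$ for some $\Phi\in\mathbb C^{D\times d}$. It is irreducible. It is invariant under scaling $\omega$ or $\beta$, since $\Phi$ can compensate. Its points satisfy
$$\beta_t(\Psi_t\omega)^TY_u=\beta_u(\Psi_u\omega)^TY_t.$$
Let $\mathcal Y$ be the closure of its projection to $(X,Y)$.

By Lemma A.4, at some point of $\mathcal X$ these equations have rank $q+m-2$ in $(\omega,\beta)$. The fiber has local dimension at most 2 there, so $\dim\mathcal X\le\dim\mathcal Y+2$. The proper closed subset $\mathcal X'$ defined by $\prod_{i\in Q}(F\omega)_i=0$ has dimension at most $\dim\mathcal Y+1$. Over a dense open subset of $\mathcal Y$, the fibers of $\mathcal X$ thus have dimension at most 2, and those of $\mathcal X'$ at most 1.

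A point with $\omega,\beta\neq0$ in such a fiber brings with it the plane $\mathbb C\omega\times\mathbb C\beta$. There can be only finitely many of these planes, and none lies in $\mathcal X'$. The parameters $(\omega^L,\beta,\Phi,X)$ whose data fall in this open subset form a nonempty Zariski-open set. Fix a positive $\beta$ for which its slice is nonempty. Positive rescalings of the left sides of (7) do not change $W_m$, so Step 1 follows.

*Step 2. Outside a proper algebraic set, every member of $W_{m+1}$ is parallel to $\omega^L$.*

The set of exceptions is semialgebraic, so it suffices to show that it has empty interior [5]. Suppose otherwise. Semialgebraic families of nonempty sets admit piecewise continuous selections. So on some open box there is a continuous choice of $\omega\in W_{m+1}$ that is not parallel to $\omega^L$. Shrink the box so that:

- Step 1 applies to every $m$ of the $m+1$ policies;
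- $r_i\ne0$ for $i\in Q$, and $K$ has no zero entry;
- some $2\times2$ minor of $K$ with indices in $Q$ is nonzero.

When only $\pi_t$ moves, $\omega$ stays in the finite set determined by the other policies, so it is constant. Hence, for fixed $(\omega^L,\Phi)$, a single $\omega$ works for an open set of policies.

By (7), $\beta_tB_\omega(\pi_t,\pi_u)$ is symmetric in $t$ and $u$. Multiplying around a triangle eliminates the rates:
$$B_\omega(\pi_1,\pi_2)B_\omega(\pi_2,\pi_3)B_\omega(\pi_3,\pi_1)=B_\omega(\pi_2,\pi_1)B_\omega(\pi_3,\pi_2)B_\omega(\pi_1,\pi_3).$$
This rational identity extends to all positive policies. Since $\mu>0$, Lemma A.2 turns it into the same polynomial identity for the bilinear form $z^T\Xi z'$, where
$$\Xi=\operatorname{diag}(F\omega)\,K\operatorname{diag}(r).$$

The matrix $\Xi$ has rank at least 2, so $z_1^T\Xi z_2$ is an irreducible polynomial. It must divide a factor on the right, and only $z_2^T\Xi z_1$ involves both $z_1$ and $z_2$. Thus $\Xi^T=c\,\Xi$ for a real $c$. The identity gives $c^3=1$, so $\Xi$ is symmetric. As $K$ has no zero entry, $(F\omega)_ir_j=(F\omega)_jr_i$ for all $i,j$. So $\omega$ is parallel to $\omega^L$, a contradiction.

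*Conclusion.* A nonzero polynomial vanishes on the exceptions of Step 2. For almost every $\omega^L$ it remains nonzero in $(\Phi,X_1,\dots,X_{m+1})$. By Lemma A.1, almost every run avoids its zeros. Lemma 4.1 fixes the sign. ∎

**Proof of Theorem 5.2.** We bound three contributions to $\|\widehat c_{tu}-c_{tu}\|_2$, using $|\ell_{tu}|\le2L$ and $\sum_h(h+1)\gamma^h=(1-\gamma)^{-2}$.

*Cloning.* We have $|\widehat\ell_u-\ell_u|\le2\varepsilon$ and $\|\widehat\pi_t(\cdot|s)-\pi_t(\cdot|s)\|_1\le e^\varepsilon-1\le2\varepsilon$. Hence $|\widehat\ell_{tu}-\ell_{tu}|\le(4+2L)\varepsilon$. On every trajectory, using the cloned policies changes the sum in (4) by at most $(4+2L)\varepsilon M_R/(1-\gamma)^2$.

*Truncation.* The terms with $h\ge T$ contribute at most $2LM_R(T+1)\gamma^T/(1-\gamma)^2$.

*Sampling.* With the true policies, we average $n$ independent vectors of norm at most $M_0=2LM_R/(1-\gamma)^2$. The expected norm of the deviation is at most $M_0/\sqrt n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all $m^2$ deviations are at most $M_0(1+\sqrt{2\log(m^2/\delta)})/\sqrt n$.

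Let $\chi$ be the sum of the three bounds. Each row of $\widehat C-C$ has norm at most $2\chi$, so $\|\widehat C-C\|_2\le\sqrt2\,m\chi$. Since $C\omega^L=0$, the minimality of $\widehat\omega$ gives $\|\widehat C\widehat\omega\|_2\le\|\widehat C-C\|_2$. Therefore
$$\sigma\sin\angle(\widehat\omega,\omega^L)\le\|C\widehat\omega\|_2\le2\|\widehat C-C\|_2\le2\sqrt2\,m\chi.$$
The claim follows from $4\sqrt2\le6$. ∎
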